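\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ARA}{ARA}

\title{Degenerate Volatility and Square Integrable Optimal Strategies in Jump Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how small the volatility $\sigma$ can be in the utility maximization problem of Santacroce, Siri and Trivellato. The coefficients are bounded, and some martingale measure has bounded Brownian drift and bounded log-intensity. For absolute risk aversion bounded above and away from zero, we prove that every bounded liability has a square integrable optimal strategy if and only if
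\[
\E\Big[\esssup_{t\le T}\sigma_t^{-2}\one_{\{\sigma_t\neq0\}}+\int_0^T\eta_t^{-2}\one_{\{\sigma_t=0,\,\eta_t\ne0\}}\,dt\Big]<\infty,
\]
where $\eta$ is the jump size. We then take exponential utility, bounded European liabilities, constant drift, constant nonzero jump size and $\sigma_t=\kappa(T-t)^\beta$. Arbitrarily small liabilities can destroy existence if $0<\beta<1/2$, and none does if $\beta>1/2$. For $\beta=1/2$ we compute the critical size of the liability.
\end{abstract}

\section{Introduction}

For utilities on the real line, convex duality gives an optimal strategy in a large class, defined by a supermartingale property of the wealth (\cite{Sch}, \cite{OZ}). The forward backward approach of \cite{HHIRZ}, continued in \cite{ST}, gives a more concrete description of the optimum, but it works with square integrable strategies. It therefore matters whether the optimum belongs to this smaller class. For continuous prices, integrability is usually obtained from BMO estimates (\cite{HIM}, \cite[Proposition 3.6]{HHIRZ}) or from Markovian regularity (\cite{FI}). With jumps, bounds on the positions are often imposed from the start (\cite{Mo}, \cite{ADK}).

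Santacroce, Siri and Trivellato \cite{SST} extended the forward backward approach to an asset driven by a Brownian motion and a Poisson process. Their verification results cover two separate situations. In their Theorem 3.2 the inverse volatility $\sigma^{-1}$ is bounded, an assumption they introduce to make the strategy square integrable. In their Theorem 4.1 the volatility is identically zero. One might expect everything in between to work too, since jumps of a fixed size keep the variance of returns away from zero. For quadratic hedging this is true, by \cite{MS}.

We show that it is false for utility maximization, and we determine how far the assumption on $\sigma$ can be relaxed. We work under a boundedness condition (S) on the risk premia, which holds in both situations above. For risk aversion bounded above and away from zero, Theorems \ref{upper} and \ref{lower} show that the worst value of $\E\int_0^T(\pi_t^*)^2dt$, over liabilities of a fixed and sufficiently large size, is comparable to the expectation displayed in the abstract. When $\sigma^2>0$, boundedness of $\sigma^{-1}$ can thus be replaced by square integrability of its essential supremum in time, and by nothing weaker. For a capped square-root volatility with constant drift and jump size, the resulting threshold is twice the one in Feller's condition.

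The reason is a one-sided form of completeness. A large position that gains from a jump, held for a very short time, costs almost nothing and has no downside jump risk. However small $\sigma\ne0$ is, the investor uses such positions to hedge Brownian risk that is resolved quickly enough. Their size is of order $1/\sigma$.

The liabilities used in this argument are path dependent. For European liabilities the answer changes, and it is not monotone in the degeneracy. With exponential utility, constant drift and jump size, and $\sigma_t=\kappa(T-t)^\beta$, existence holds for $\beta=0$, can fail for $0<\beta<1/2$, and holds again for $\beta>1/2$. At $\beta=1/2$ there is an explicit critical size. Below it, the optimal strategy is bounded near maturity. Above it, the strategy can fail to have any moment of order greater than one (Theorem \ref{euro}).

We know of no earlier necessary and sufficient condition of this kind. The counterexamples of \cite{FMW} concern an unbounded market price of risk in continuous markets, and \cite{CR} concerns the integrability of locally optimal strategies. Our tools are classical: the duality theorem of \cite{OZ}, BMO estimates in the spirit of \cite{HIM}, the stopping time proof of Carleson's embedding theorem, and a Gaussian gradient bound of the type in \cite{BL}.

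Section 2 contains the model and the a priori estimates. The criterion is proved in Section 3 and applied to three models in Section 4. Section 5 treats exponential utility with European liabilities. One technical proof is left to the Appendix.

\section{Model and preliminary results}

Let $W$ be a Brownian motion and $N$ an independent Poisson process of intensity $\nu>0$, on a finite interval $[0,T]$. Let $(\cF_t)$ be their completed natural filtration and put $n_t=N_t-\nu t$. We write $\E_\tau$ for conditional expectation given $\cF_\tau$. As in \cite{SST}, the price satisfies
\[
dS_t=S_{t^-}dR_t,\qquad dR_t=\mu_tdt+\sigma_tdW_t+\eta_tdn_t,\qquad S_0>0,
\]
with $\mu,\sigma,\eta$ bounded and predictable and $\eta>-1$. A strategy is a predictable $R$-integrable process $\pi$, and its wealth is $X^\pi=x+\int_0^\cdot\pi\,dR$. The admissible class $\Pi_x$ consists of the strategies in $\HH$, that is, those with $\E\int_0^T\pi_t^2dt<\infty$. For a bounded $\cF_T$-measurable liability $H$, the problem is
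\begin{equation}\label{problem}
\text{maximize }\ \E[U(X_T^\pi+H)]\ \text{ over }\pi\in\Pi_x .
\end{equation}
Here $U\in C^3(\mathbb R)$ and $U'>0$. We put $\ARA=-U''/U'$ and use the following conditions.
\begin{description}
\item[(S)] $\mu=\sigma\theta^0+\eta(\nu-q)$ for some predictable $\theta^0$ and $q>0$ such that $\theta^0$ and $\log q$ are bounded.
\item[(H1)] $\ARA\ge k$ for a constant $k>0$.
\item[(H1$'$)] $\ARA\le K$ for a constant $K$.
\end{description}
Conditions (S) and (H1) are assumed throughout, and (H1$'$) only where stated. If $\sigma^{-1}$ is bounded, (S) holds with $\theta^0=\mu/\sigma$ and $q=\nu$. Under the condition $c_1\le\mu/\eta\le c_2<\nu$ of \cite[Section 4]{SST}, it holds for every $\sigma$, with $\theta^0=0$ and $q=\nu-\mu/\eta$.

By \emph{the data} we mean $T,\nu,k$ and upper bounds for $|\mu|,|\sigma|,|\eta|,|\theta^0|,|\log q|$. No lower bound on $|\sigma|$ or $|\eta|$ is included.

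Condition (S) says that
\begin{equation}\label{R0}
dR_t=\sigma_t(dW_t+\theta^0_tdt)+\eta_t(dN_t-q_tdt).
\end{equation}
So $D=\mathcal E(-\theta^0\cdot W+(q/\nu-1)\cdot n)$ is the density process of a martingale measure $\Q^0$. For each real $p$, the moments $\E_\tau[(D_T/D_\tau)^p]$ are bounded in terms of $p$ and the data.

By (H1), $U$ satisfies the Inada conditions and $0<U(\infty)-U\le U'/k$. Hence, after adding a constant, $U$ has reasonable asymptotic elasticity. Its convex conjugate $U^*$ satisfies $U^*(y)\le C(1+y^2)$, so $\E[U^*(D_T)]<\infty$. Since $S$ is locally bounded, Theorem 1.8 of \cite{OZ} (with the identities stated in its proof) and Theorem 1.9(i) of \cite{OZ} give the following.

\begin{proposition}[Owen and \v Zitkovi\'c]\label{OZ}
There are a strategy $\pi^*$, with wealth $X$, and an equivalent local martingale measure $\Q$ such that $U'(X_T+H)$ is a constant multiple of $d\Q/d\P$. The process $X$ is a $\Q$-martingale and a $\Q^0$-supermartingale. Moreover, $\E[U(X_T+H)]$ is finite and equals the supremum of $\E[U(X^\pi_T+H)]$ over strategies whose wealth is bounded below by a constant.
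\end{proposition}

We keep this notation. On $\{\sigma=\eta=0\}$ we have $\mu=0$, and there we set $\pi^*=0$. With $I=(U')^{-1}$, define
\[
\alpha_t=\E_t[U'(X_T+H)],\qquad Y_t=I(\alpha_t)-X_t .
\]
By martingale representation, $d\alpha=\alpha_-(-\theta\,dW+(\lambda-1)\,dn)$ with $\lambda>0$. Under $\Q$ the process $W^\Q=W+\int\theta\,dt$ is a Brownian motion and $N$ has intensity $\nu\lambda$. Since $R$ is a $\Q$-local martingale,
\begin{equation}\label{foc}
\sigma\theta=\mu-\eta\nu+\eta\nu\lambda\qquad d\P\otimes dt\text{-a.e.}
\end{equation}
The jumps of $Y$ are $\Delta Y=\Psi\Delta N$, where
\begin{equation}\label{Psi}
\Psi=I(\lambda\alpha_-)-I(\alpha_-)-\pi^*\eta .
\end{equation}
Equation \eqref{foc} is the optimality equation (3.14) of \cite{SST}, and $X,Y,\Psi$ are defined as in their forward backward system.

Every wealth process is a local martingale under both $\Q^0$ and $\Q$. Indeed, $N$ has finitely many jumps, so $R$-integrability of $\pi$ means that $\int_0^T(\pi^2\sigma^2+|\pi(\mu-\eta\nu)|)\,dt<\infty$. By (S) and \eqref{foc}, this gives $\int_0^T|\pi\eta|(q+\nu\lambda)\,dt<\infty$.

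\begin{proposition}\label{est}
Let $\tau\le T$ be a stopping time and $L=\alpha_T/\alpha_\tau$.
\begin{enumerate}
\item[(i)] If $\Lambda>0$, $\E_\tau\Lambda=1$ and $\E_\tau[\Lambda|X_T-X_\tau|]<\infty$, then
\begin{equation}\label{test}
Y_\tau\le\E_\tau[\Lambda H]+\E_\tau[\Lambda(X_T-X_\tau)]+k^{-1}(\E_\tau\Lambda^2)^{1/2}.
\end{equation}
\item[(ii)] There is a constant $C_0$, depending only on the data, such that
\begin{equation}\label{Ybound}
\E^{\Q}_\tau[H]-C_0\le Y_\tau\le\E^{\Q^0}_\tau[H]+C_0 .
\end{equation}
\item[(iii)] $\E_\tau\int_\tau^T(\sigma_t\pi^*_t)^2dt\le C$, where $C$ depends only on the data and a bound for $|H|$.
\item[(iv)] Under (H1$'$), $\E_\tau[L\log^+L]\le C_2:=2K(\|H\|_\infty+C_0)$. Consequently, for every event $B$ and every $m>1$,
\begin{equation}\label{ui}
\E_\tau[L\one_B]\le m\,\E_\tau[\one_B]+C_2/\log m .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
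We have $Y_\tau=H+X_T-X_\tau+I(\alpha_\tau)-I(L\alpha_\tau)$. The function $u\mapsto I(e^u)$ has derivative $-1/\ARA(I(e^u))$. Therefore
\begin{equation}\label{basic}
-k^{-1}\log^-L\le Y_\tau-H-(X_T-X_\tau)\le k^{-1}\log^+L .
\end{equation}
Since $(\log^+L)^2\le L$, the right inequality and the Cauchy--Schwarz inequality give (i). The choice $\Lambda=D_T/D_\tau$ gives the upper bound in (ii), because $X$ is a $\Q^0$-supermartingale. For the lower bound, apply $\E^\Q_\tau$ to the left inequality, use $L\log^-L\le1$, and take $C_0\ge1/k$.

Under (H1$'$) we may add $K^{-1}\log^+L$ to the left side of \eqref{basic}. Applying $\E_\tau^\Q$ then gives the first claim in (iv). Splitting according to whether $L\le m$ gives \eqref{ui}.

It remains to prove (iii). By (ii) and \eqref{basic}, $\E^{\Q^0}_\tau[(X_T-X_\tau)^-]\le C$. The supermartingale property then yields $\E^{\Q^0}_\tau|X_\rho-X_\tau|\le2C$ for all stopping times $\rho\ge\tau$. Burkholder's weak type inequality \cite{Bu} states that $m\Pr([M]_T^{1/2}>m)\le C\|M_T\|_1$ for any martingale $M$, with a universal constant. After localization it gives
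\[
\Q^0\Big(\int_\tau^T(\sigma\pi^*)^2dt>m^2\,\Big|\,\cF_\tau\Big)\le C/m .
\]
Also $\P(B|\cF_\tau)\le C\,\Q^0(B|\cF_\tau)^{1/2}$ for every event $B$. So we can fix $m$ such that, for every $\tau$, the event above has conditional $\P$-probability at most $1/2$. Apply this at the successive times at which the integral has grown by $m^2$. We obtain $\E_\tau\int_\tau^T(\sigma\pi^*)^2dt\le m^2\sum_{i\ge0}2^{-i}$.
\end{proof}

The next proposition reduces problem \eqref{problem} to the integrability of $\pi^*$. It is proved in the Appendix.

\begin{proposition}\label{link}
If $\pi\in\Pi_x$ and $\E[U(X_T^\pi+H)]>-\infty$, then $X^\pi$ is a $\Q$-supermartingale. Problem \eqref{problem} has a solution if and only if $\pi^*\in\HH$, and in that case $\pi^*$ is a solution.
\end{proposition}

\section{Jump-diffusion model with degenerate volatility}

Put $w=\sigma^{-2}\one_{\{\sigma\ne0\}}$. Let $\Sigma=\esssup_{t\le T}w_t$, taken path by path with respect to Lebesgue measure. We define
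\[
\cI=\E[\Sigma]+\E\int_0^T\eta_t^{-2}\one_{\{\sigma_t=0,\,\eta_t\ne0\}}\,dt\in[0,\infty].
\]
The first theorem bounds the optimal strategy by $\cI$. The second constructs a liability for which the bound is attained up to a constant.

\begin{theorem}\label{upper}
Assume (S) and (H1). For every bounded $H$,
\[
\E\int_0^T(\pi_t^*)^2dt\le C\,\cI,
\]
where $C$ depends only on the data and a bound for $|H|$. In particular, if $\cI<\infty$, problem \eqref{problem} has a solution for every bounded $H$.
\end{theorem}

\begin{proof}
For $a>0$ let $\tau_a=\inf\{t:\int_0^t\one_{\{w_s>a\}}ds>0\}\wedge T$. Then $\{\tau_a<T\}=\{\Sigma>a\}$, and $w_t\le a$ for almost every $t<\tau_a$. By Proposition \ref{est}(iii),
\begin{align*}
\E\int_0^T\one_{\{\sigma\ne0\}}(\pi^*)^2dt&=\int_0^\infty\E\Big[\int_{\tau_a}^T\one_{\{w>a\}}(\sigma\pi^*)^2dt\Big]da\\
&\le C\int_0^\infty\P(\Sigma>a)\,da=C\,\E[\Sigma].
\end{align*}
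On $\{\sigma=0,\eta\ne0\}$, condition (S) and \eqref{foc} give $\nu\lambda=q$. So \eqref{Psi} implies
\begin{equation}\label{pj}
|\pi^*\eta+\Psi|\le C_3:=k^{-1}\|\log(q/\nu)\|_\infty\qquad\text{on }\{\sigma=0,\eta\ne0\}.
\end{equation}
At the jump times of $N$ we have $|\Psi|\le2\|Y\|_\infty$. As $\Psi$ is predictable, this holds $d\P\otimes dt$-a.e. By \eqref{Ybound}, $\pi^*\eta$ is therefore bounded on $\{\sigma=0\}$, which proves the estimate. The last claim follows from Proposition \ref{link}.
\end{proof}

\begin{theorem}\label{lower}
Assume (S), (H1) and (H1$'$). There are constants $h,c>0$, depending only on the data and $K$, and an event $A\in\cF_T$ such that for $H=h\one_A$ and every initial capital $x$,
\[
\E\int_0^T(\pi_t^*)^2dt\ge c\,\cI .
\]
In particular, if $\cI=\infty$, problem \eqref{problem} has no solution for this liability.
\end{theorem}

\begin{proof}
We construct one event for each term of $\cI$, and use the one belonging to the larger term.

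For a stopping time $\tau$ and a predictable $\phi$ with $\int_0^T\phi^2dt\le1$, put
\begin{equation}\label{Lambda}
\Lambda(\tau,\phi)=\mathcal E\Big(\one_{(\tau,T]}(10\phi-\theta^0)\cdot W+\one_{(\tau,T]}(q/\nu-1)\cdot n\Big)_T .
\end{equation}
Then $\E_\tau\Lambda=1$ and $\E_\tau\Lambda^2\le C_1^2$, with $C_1$ depending only on the data. We fix $h$ such that
\begin{equation}\label{h}
\tfrac12h\ge1+2C_0+C_3,\qquad \tfrac34h\ge1+C_0+C_1/k .
\end{equation}

\medskip\noindent\emph{Step 1: the second term of $\cI$.}
Divide $[0,T]$ into $\lceil4T\|q\|_\infty\rceil$ equal intervals, and choose one that contributes most to this term. Let $E$ be the part of $\{\sigma=0,\eta\ne0\}$ lying over that interval. Put
\[
N^E=\one_E\cdot N,\qquad H_t=h\one_{\{N^E_t\text{ is odd}\}},\qquad H=H_T.
\]
Under both $\Q$ and $\Q^0$, the intensity of $N^E$ is $q\one_E$. So at any time the conditional probability of a further jump of $N^E$ is at most $1/4$. By \eqref{Ybound}, $|Y_t-H_t|\le h/4+C_0$.

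It follows that $|\Psi|\ge h/2-2C_0$ at the jumps of $N^E$, and hence a.e.\ on $E$. Now \eqref{pj} and \eqref{h} give $|\pi^*\eta|\ge1$ on $E$. Thus $\E\int(\pi^*)^2dt\ge\E\int\one_E\,\eta^{-2}dt$, as required.

\medskip\noindent\emph{Step 2: choice of levels for the first term.}
We may suppose $\E[\Sigma]>0$. Let $C_2$ be the constant of Proposition \ref{est}(iv) for liabilities bounded by $h$. Choose $m>1$ and then $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eps}
2m\varepsilon+C_2/\log m\le\tfrac1{16},\qquad C_1\sqrt{2\varepsilon}\le\tfrac1{16}.
\end{equation}
Put $\Gamma=1+2/\varepsilon$ and $\ell_j=\ell_0\Gamma^j$ for $j\ge0$, where $0<\ell_0<\|\sigma\|_\infty^{-2}$. For $y=0$ and for $y>\ell_0$, and so for all values of $w$ and $\Sigma$,
\begin{equation}\label{levels}
y/\Gamma\le\sum_j\ell_j\one_{\{y>\ell_j\}}\le2y .
\end{equation}
If $\E[\Sigma]<\infty$, set $p_j=\P(\Sigma>\ell_j)$. Otherwise set $p_j=\min\{\P(\Sigma>\ell_j),1/\ell_j\}$. The sequence $b_j=\ell_jp_j$ is summable in the first case and bounded in the second. In both cases $\sum_jb_j\ge\E[\Sigma]/\Gamma$.

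Call $j$ \emph{good} if $p_j>0$ and $\sum_{i>j}p_i\le\varepsilon p_j$. Every other index satisfies $\varepsilon b_j\le\sum_{l\ge1}\Gamma^{-l}b_{j+l}$. We have $\sum_{l\ge1}\Gamma^{-l}=\varepsilon/2$ and $\sum_{l\ge1}l\Gamma^{-l}\le2$. Hence, for every $J$,
\[
\sum_{j\le J,\ j\text{ not good}}b_j\le\frac12\sum_{j\le J}b_j+\frac2\varepsilon\sup_{i>J}b_i .
\]
Letting $J\to\infty$, we obtain in both cases
\begin{equation}\label{good}
\sum_{j\text{ good}}\ell_jp_j\ge\frac{\E[\Sigma]}{2\Gamma}.
\end{equation}

\medskip\noindent\emph{Step 3: the liability.}
If $p_j=0$, put $A_j=\emptyset$ and $M_j=0$. Otherwise, for $s_j,u_j>0$, define
\[
E_j=\{w>\ell_j,\ |\sigma|\ge s_j\},\quad O^j_t=\int_0^t\one_{E_j}ds,\quad\tau_j=\inf\{t:O^j_t>u_j\}\wedge T .
\]
As $s_j,u_j\downarrow0$, the event $\{\tau_j<T\}=\{O_T^j>u_j\}$ increases to $\{\Sigma>\ell_j\}$. Fix $s_j,u_j$ so that its probability exceeds $p_j/2$. Since $\tau_j\ge u_j$, intersecting it with a suitable event $\{W_{u_j}\le a\}$ gives
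\[
A_j\in\cF_{\tau_j},\qquad A_j\subset\{O_T^j>u_j\},\qquad\P(A_j)=p_j/2 .
\]
Next choose $r_j>0$ so small that
\begin{equation}\label{rj}
\P(O^j_T<u_j+r_j\mid A_j)\le\varepsilon,\qquad\sqrt{r_j}\,\big(\|\theta^0\|_\infty+\|\mu-\eta\nu\|_\infty/s_j\big)\le1 .
\end{equation}
With the convention $\sgn0=1$, set
\[
\phi^j=r_j^{-1/2}\sgn(\sigma)\sgn(\eta)\,\one_{A_j}\one_{E_j}\one_{\{u_j<O^j\le u_j+r_j\}},\qquad M_j=\int_0^T\phi^j\,dW .
\]
The process $\phi^j$ is predictable, vanishes on $[0,\tau_j]$, and satisfies $\int(\phi^j)^2dt\le1$ and $\int|\phi^j|dt\le\sqrt{r_j}$. We take $H=h\one_A$, where
\[
A=\bigcup_j\Big(\big(A_j\cap\{M_j\le5\}\big)\setminus\bigcup_{i>j}A_i\Big).
\]
So the payoff is decided by $M_j$, where $j$ is the largest index for which $A_j$ occurs.

\medskip\noindent\emph{Step 4: the liability must be hedged at every good level.}
We may assume $\pi^*\in\HH$, since otherwise there is nothing to prove. Fix a good $j$. Let $\P_j=\P(\cdot|A_j)$, and define the probability measures
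\[
d\Q_j=(\alpha_T/\alpha_{\tau_j})\,d\P_j,\qquad d\widetilde\Q_j=\Lambda(\tau_j,\phi^j)\,d\P_j .
\]
The event $B_j=\{\int(\phi^j)^2dt<1\}\cup\bigcup_{i>j}A_i$ has $\P_j$-probability at most $2\varepsilon$. By \eqref{ui}, the Cauchy--Schwarz inequality and \eqref{eps}, it has probability at most $1/16$ under both $\Q_j$ and $\widetilde\Q_j$. On $A_j\setminus B_j$ we have $H=h\one_{\{M_j\le5\}}$.

Because $\lambda>0$, equation \eqref{foc} gives the one-sided bound
\[
\sgn(\eta)\,\sigma\theta\ge-\|\mu-\eta\nu\|_\infty .
\]
With \eqref{rj}, this yields $M_j\le\int\phi^jdW^\Q+1$. By Chebyshev's inequality $\Q_j(M_j>5)\le1/16$, and therefore $\E^{\Q_j}[H]\ge7h/8$.

Under $\widetilde\Q_j$, the process $d\widetilde W=dW-(10\phi^j-\theta^0)dt$ is a Brownian motion after $\tau_j$. On $A_j\setminus B_j$ we have $M_j\ge\int\phi^jd\widetilde W+9$. Chebyshev's inequality now gives $\E^{\widetilde\Q_j}[H]\le h/8$.

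We integrate the lower bound in \eqref{Ybound} and the upper bound \eqref{test} against $\P_j$:
\[
\tfrac78h-C_0\le\E^{\P_j}[Y_{\tau_j}]\le\tfrac18h+\E^{\widetilde\Q_j}[X_T-X_{\tau_j}]+C_1/k .
\]
By \eqref{h}, the last expectation is at least $1$. By \eqref{R0}, after $\tau_j$,
\[
dX=10\phi^j\sigma\pi^*dt+\sigma\pi^*d\widetilde W+\eta\pi^*(dN-q\,dt).
\]
The last two terms are $\widetilde\Q_j$-martingales, since $(\int(\pi^*)^2dt)^{1/2}$ is $\widetilde\Q_j$-integrable. Hence
\[
1\le10\,\E^{\widetilde\Q_j}\int_0^T\phi^j\sigma\pi^*dt\le10\,C_1\Big(\E^{\P_j}\int_0^T\one_{E_j}(\sigma\pi^*)^2dt\Big)^{1/2}.
\]
So $\E\int\one_{E_j}(\sigma\pi^*)^2dt\ge p_j/(200C_1^2)$. Finally, \eqref{levels} and \eqref{good} give
\[
2\,\E\int_0^T(\pi^*)^2dt\ge\sum_{j\text{ good}}\ell_j\,\E\int_0^T\one_{E_j}(\sigma\pi^*)^2dt\ge\frac{\E[\Sigma]}{400\,\Gamma C_1^2}.
\]
The last claim of the theorem follows from Proposition \ref{link}.
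\end{proof}

\begin{remark}\label{variance}
Suppose $\sigma^2+\eta^2$ is bounded away from zero. Then the failure is visible in the wealth itself: $\pi^*\notin\HH$ implies $\E[X_T^2]=\infty$.

Indeed, let $X_T\in L^2$. Then \eqref{test} with $\Lambda=1$ gives $X_t\le\E_t[X_T]+C$, while $X_t\ge-C-k^{-1}\log^+\alpha_t$. By Doob's inequalities, $\sup_t|X_t|\in L^2$. It\^o's formula gives, along a localizing sequence,
\[
\E\int_0^\tau(\sigma^2+\nu\eta^2)(\pi^*)^2dt\le\E[X_\tau^2]+2\,\E\int_0^\tau|\mu X\pi^*|\,dt .
\]
Young's inequality then shows that $\pi^*\in\HH$.
\end{remark}

\section{Pure jump, small and square-root volatility models}

We now evaluate the criterion in three models.

\begin{proposition}\label{models}
Assume (H1) and (H1$'$).
\begin{enumerate}
\item[(i)] Let $\sigma\equiv0$, $\eta\ne0$ and $c_1\le\mu/\eta\le c_2<\nu$. Problem \eqref{problem} has a solution for every bounded $H$ if and only if $\eta^{-1}\in\HH$.
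\end{enumerate}
In the next two statements, $\mu$ and $\eta\ne0$ are constants with $\mu/\eta<\nu$.
\begin{enumerate}
\item[(ii)] There are $h,c,C>0$ such that, for every constant $\sigma\in(0,1]$,
\[
c\,\sigma^{-2}\le\sup_{0\le H\le h}\E\int_0^T(\pi_t^*)^2dt\le C\sigma^{-2}.
\]
For $\sigma=0$ the same supremum is finite.
\item[(iii)] Let $\sigma=\min\{\sqrt V,\bar\sigma\}$, where
\[
dV_t=(a-bV_t)\,dt+\zeta\sqrt{V_t}\,dW_t
\]
and $V_0,a,b,\zeta,\bar\sigma>0$. Problem \eqref{problem} has a solution for every bounded $H$ if and only if $a>\zeta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case (S) holds with $\theta^0=0$ and $q=\nu-\mu/\eta$. Statements (i) and (ii) follow directly from Theorems \ref{upper} and \ref{lower}.

In (iii), continuity of $V$ shows that $\cI<\infty$ if and only if $\E[1/\min_{t\le T}V_t]<\infty$. The process $e^{bt}V_t$ is a deterministic time change of a squared Bessel process $\mathcal X$ of dimension $d=4a/\zeta^2$. We use standard facts from \cite[Chapter XI]{RY}.

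If $d>4$, then $\P(\inf_t\mathcal X_t\le y)=(y/V_0)^{d/2-1}$ for $y\le V_0$, so the expectation is finite. If $d=4$, then $1/\mathcal X$ is a local martingale with
\[
\E[1/\mathcal X_t]=(1-e^{-V_0/(2t)})/V_0<1/V_0\qquad(t>0).
\]
Its supremum over $[0,t]$ is therefore not integrable. For $d<4$ the same conclusion follows from the comparison theorem.
\end{proof}

\begin{remark}
Feller's condition $a\ge\zeta^2/2$, which ensures $\sigma^2>0$, is thus not enough. At $a=\zeta^2$ we even have $\sup_\tau\E[\sigma_\tau^{-2}]<\infty$ over all stopping times $\tau\le T$, and existence still fails for some liability. Part (i) shows that the admissibility claim in \cite[Proposition 5.1]{SST} needs an assumption on $\eta^{-1}$, and identifies it.
\end{remark}

\section{Exponential utility and European liabilities}

In this section $U(x)=-e^{-\delta x}$ with $\delta>0$. The coefficients $\mu$ and $\eta\neq0$ are constant, and
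\begin{equation}\label{power}
q=\nu-\mu/\eta>0,\qquad\sigma_t=\kappa(T-t)^\beta,\qquad\kappa,\beta>0 .
\end{equation}
Here $\Sigma=\infty$, so by Theorem \ref{lower} some bounded liability has no optimal strategy in $\Pi_x$. We ask whether it can be of the form $g(S_T)$. (For $\beta=0$, existence always holds by Theorem \ref{upper}.)

The strict inequality $q>0$ is part of the setting for all our statements on European liabilities. It is the pure jump condition of \cite[Section 4]{SST}. With these coefficients it is equivalent to (S), as one sees by letting $t\uparrow T$ in (S).

Let $v_t=\int_t^T\sigma_s^2ds=\sigma_t^2(T-t)/(2\beta+1)$, and put
\[
b^*=\lim_{t\uparrow T}\frac{|\eta|q\sqrt{v_t}}{\sigma_t^2}=
\begin{cases}0,&\beta<1/2,\\ |\eta\nu-\mu|/(\sqrt2\,\kappa),&\beta=1/2,\\ \infty,&\beta>1/2.\end{cases}
\]
Let $\cN$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The function
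\[
\chi(b)=\log\frac{\E(b-\cN)^+}{\E(\cN-b)^+}=\log\frac{\varphi(b)+b\,\Phi(b)}{\varphi(b)-b\,\Phi(-b)}
\]
extends to an increasing bijection of $[0,\infty]$. The critical size of the liability is
\[
h^*=\chi(b^*)/\delta .
\]
In particular, $h^*=0$ for $\beta<1/2$ and $h^*=\infty$ for $\beta>1/2$.

\begin{theorem}\label{euro}
In the setting above, let $0<h<\infty$.
\begin{enumerate}
\item[(i)] Suppose $h<h^*$, and let $H=g(S_T)$ with $g:(0,\infty)\to[0,h]$ Borel. Then $\pi^*$ is bounded on $[t_0,T]$ for some $t_0<T$, belongs to $\Pi_x$, and solves \eqref{problem}.
\item[(ii)] Suppose $h>h^*$. There is a $C^\infty$ function $g:(0,\infty)\to[0,h]$ such that, for $H=g(S_T)$,
\[
\E\int_0^T|\pi_t^*|^pdt=\infty\qquad\text{for every }p>\frac2{1+2\beta}.
\]
In particular, \eqref{problem} has no solution.
\item[(iii)] For every bounded $H$ and $0<p<2/(1+2\beta)$, we have $\E\int_0^T|\pi_t^*|^pdt<\infty$.
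\end{enumerate}
\end{theorem}

\begin{proof}
Multiplying $x,H$ and the strategies by $\delta$, we may take $\delta=1$. Then $\alpha=e^{-X-Y}$. Put
\[
\xi^c_t=\sgn(\eta)\int_0^t\sigma\,dW,\qquad\xi_t=\xi_t^c+|\log(1+\eta)|N_t .
\]
Since $\log S_T-\sgn(\eta)\xi_T$ is constant, we regard $g$ as a function of $\xi_T\in\mathbb R$.

Let $b_h=\chi^{-1}(h)$. For any Borel $\psi:\mathbb R\to[e^{-h},1]$,
\[
\E[(\cN-b_h)\psi(\cN)]\le\E(\cN-b_h)^+-e^{-h}\E(b_h-\cN)^+=0 .
\]
By symmetry,
\begin{equation}\label{gauss}
|\E[\cN\psi(\cN)]|\le b_h\,\E[\psi(\cN)],
\end{equation}
with equality for $\psi=\exp(-h\one_{(-\infty,b_h)})$.

\medskip\noindent\emph{Proof of (i).}
We solve a truncated backward equation for $e^{-Y}$ and show that the truncation is inactive near $T$. Since $b_h<b^*$, we can fix $q'$ with $qb_h/b^*<q'<q$. For $\mathbf u=(u,u_1,u_2)\in\mathbb R^3$ and $m\in\mathbb R$, define
\[
F_t(\mathbf u,m)=\nu(u+u_2)(1-e^{-m})-\Big(qu-\frac{\sigma_tu_1}{\eta}\Big)m-\frac{\sigma_t^2}{2\eta^2}\,um^2,
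\]
\[
\mathcal K_t=\big\{\mathbf u:\ u,\,u+u_2\in[e^{-h}/2,1],\ \ |\sigma_tu_1/\eta|\le q'u\big\}.
\]
For $\mathbf u\in\mathcal K_t$, the function $F_t(\mathbf u,\cdot)$ is strictly concave. Its derivative is at most $\nu e^{-m}-(q-q')e^{-h}/2$ for $m\ge0$, and at least $\nu e^{-h-m}/2-2q$ for $m\le0$. So its maximizer lies in an interval $[-\bar m,\bar m]$, and its maximum is at most a constant $\bar F$. Both constants are independent of $t$ and $\mathbf u$.

The function
\[
f_t(\mathbf u)=\min\Big\{\bar F,\ \max_{|m|\le\bar m}F_t(\mathbf u,m)\Big\}
\]
is uniformly Lipschitz on $\mathbb R^3$ and takes values in $[0,\bar F]$. On $\mathcal K_t$ it equals $\max_{m\in\mathbb R}F_t(\mathbf u,m)$. By the standard theory of Lipschitz backward equations with jumps \cite{TL}, the equation
\[
dJ_t=f_t(J_{t^-},J^W_t,J^N_t)\,dt+J^W_tdW_t+J^N_tdn_t,\qquad J_T=e^{-H},
\]
has a square integrable solution, which is the $\HH$-limit of the Picard iterates started from zero.

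Let $P_{t,s}$ be the transition operators of $\xi$. Suppose the driver, evaluated at one iterate, has the form $\gamma(t,\xi_{t^-})$ with $\gamma$ Borel and $0\le\gamma\le\bar F$. The next iterate is then $u(t,\xi_t)$, where
\[
u(t,\cdot)=P_{t,T}e^{-g}-\int_t^TP_{t,s}\gamma(s,\cdot)\,ds .
\]
Its martingale integrands are
\[
\sgn(\eta)\sigma_t\,\partial_zu(t,\xi_{t^-})\quad\text{and}\quad u(t,\xi_{t^-}+|\log(1+\eta)|)-u(t,\xi_{t^-}).
\]
This follows from It\^o's formula for the martingales $t\mapsto P_{t,s}\psi(\xi_t)$, $t<s$, and the stochastic Fubini theorem. By induction, all iterates have this form.

The operator $P_{t,s}$ is a Poisson average followed by a Gaussian convolution of variance $v_t-v_s$. So \eqref{gauss} gives $\sqrt{v_t}\,|\partial_zP_{t,T}e^{-g}|\le b_hP_{t,T}e^{-g}$. Also $|\partial_zP_{t,s}\gamma(s,\cdot)|\le\bar F/\sqrt{v_t-v_s}$. Since $\sigma$ decreases, $v_t-v_s\ge v_t(s-t)/(T-t)$. Therefore
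\[
e^{-h}-\bar F(T-t)\le u\le1,\qquad\sqrt{v_t}\,|\partial_zu|\le b_hu+(b_h+2)\bar F(T-t).
\]
As $t\uparrow T$, we have $\sigma_t^2b_h/(|\eta|\sqrt{v_t})\to qb_h/b^*<q'$. So there is $t_0<T$ such that every iterate after the initial one lies in $\mathcal K_t$ for $t\in[t_0,T)$. The same holds a.e.\ for the limit $\mathbf J=(J_-,J^W,J^N)$.

For any strategy $\pi$, It\^o's formula shows that the drift of $e^{-X^\pi}J$ on $[t_0,T]$ is
\begin{equation}\label{drift}
e^{-X^\pi_{t}}\Big(\max_{m\in\mathbb R}F_t(\mathbf J_t,m)-F_t(\mathbf J_t,\eta\pi_t)\Big)\ge0,
\end{equation}
whenever this process is a special semimartingale. Let $\eta\tilde\pi_t$ be the maximizer for $t>t_0$, and let $\tilde\pi_t=0$ for $t\le t_0$. The strategy $\tilde\pi$ is bounded. Write $\widetilde X=X^{\tilde\pi}$.

On $[t_0,T]$ we have $0\le e^{-X}J\le C\alpha$. So $e^{-X}J$ is a submartingale with terminal value $\alpha_T$, which gives $J\le e^{-Y}$. On the other hand, $e^{-\widetilde X}J$ is a martingale there, because $\tilde\pi$ and $J$ are bounded. Jensen's inequality and Proposition \ref{link} give
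\[
e^{-\widetilde X_t}J_t=\alpha_t\,\E_t^\Q\big[e^{X_T-\widetilde X_T}\big]\ge\alpha_te^{X_t-\widetilde X_t},
\]
that is, $J\ge e^{-Y}$. Thus $e^{-X}J=\alpha$ is a martingale on $[t_0,T]$, and \eqref{drift} forces $\pi^*=\tilde\pi$ there.

On $[0,t_0]$ the volatility is bounded away from zero. So $\pi^*\in\HH$ by Proposition \ref{est}(iii), and Proposition \ref{link} completes the proof of (i).

\medskip\noindent\emph{Proof of (ii).}
Now $\beta\le1/2$ and $b^*<b_h$. Fix $b'\in(b^*,b_h)$. Approximating the extremal function in \eqref{gauss}, we find a smooth periodic $G:\mathbb R\to[0,h]$ for which the open periodic set
\[
O=\big\{y:\ \E[\cN e^{-G(y+\cN)}]>b'\,\E[e^{-G(y+\cN)}]\big\}
\]
is nonempty. For $j\ge1$ and $r_j\in(0,T/2)$, put
\[
t_j=T-r_j,\qquad a_j=\sqrt{v_{t_j}},\qquad A_j=\{|\xi_{t_j}-j|\le1/8,\ \xi_{t_j}/a_j\in O\}.
\]
The density of $\xi_t$ is bounded below on $[j-1/8,j+1/8]$, uniformly in $t\in[T/2,T]$. So there is $c_j\in(0,1)$ such that $\P(A_j)\ge c_j$ for all sufficiently small $r_j$. Fix such an $r_j\le(c_j/j)^j$. Choose a smooth $g:\mathbb R\to[0,h]$ with
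\[
g(z)=G(z/a_j)\qquad\text{for }|z-j|\le1/4,\quad j\ge1 .
\]
Since $2/(1+2\beta)\ge1$, we may assume $\E\int_0^T|\pi^*|dt<\infty$.

Fix $j$ and write $t,r,a$ for $t_j,r_j,a_j$. Write $\E^j$ for expectation given $A_j$. Constants below do not depend on $j$. Define
\[
B_s=\frac{\xi^c_s-\xi^c_t}{a},\qquad\bar H=G\Big(\frac{\xi_t}a+B_T\Big),\qquad\bar L=\frac{e^{-\bar H}}{\E_t[e^{-\bar H}]},\qquad L=\frac{\alpha_T}{\alpha_t}.
\]
The variable $B_T$ is standard normal and independent of $\cF_t$, and $e^{-h}\le\bar L\le e^h$. Up to a bounded $\cF_t$-measurable term, $\log(L/\bar L)$ equals $-(X_T-X_t)-(H-\bar H)$. We multiply by $L-\bar L$ and use $\E^j[L(X_T-X_t)]=0$ and $\E^j[\bar L\log(\bar L/L)]\ge0$. This gives
\begin{equation}\label{entropy}
\E^j[L\log(L/\bar L)]\le\E^j[\bar L(X_T-X_t)]-\E^j[(L-\bar L)(H-\bar H)].
\end{equation}
We estimate the three terms in turn, starting from the right.

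We have $\P(H\ne\bar H\mid A_j)\le\nu r+\P(a|\cN|>1/8)\to0$. By \eqref{ui}, the last term of \eqref{entropy} tends to zero as $j\to\infty$.

The density $\bar L$ leaves the intensity of $N$ unchanged. It gives $W$ a drift bounded by $\|G'\|_\infty\sigma_s/a$ for $s\in[t,T]$. The local martingale part of $X$ under this measure is a martingale, because $\sigma\pi^*\in\HH$, $\E\int|\pi^*|ds<\infty$ and $\bar L$ is bounded. Since $\beta\le1/2$,
\begin{equation}\label{gain}
\E^j[\bar L(X_T-X_t)]\le C\Big(1+\frac{\sigma_t^2}a\Big)\E^j\!\int_t^T|\pi^*|\,ds\le Cr^{\beta-1/2}\,\E^j\!\int_t^T|\pi^*|\,ds .
\end{equation}

For the left side of \eqref{entropy}, take $s=t+\varepsilon r$ with $\varepsilon\in(0,1)$. The covariance of $B_s$ and $B_T$ is $\rho=1-(1-\varepsilon)^{2\beta+1}$. By the definition of $O$,
\[
\E^j[\bar LB_s]=\rho\,\E^j[\bar LB_T]\ge\rho\,b' .
\]
By \eqref{foc}, the drift of $\xi^c$ under $\Q$ is $|\eta|(q-\nu\lambda)\le|\eta|q$. Hence
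\[
\E^j[LB_s]\le|\eta|q\,\varepsilon r/a\longrightarrow(2\beta+1)\,\varepsilon\,b^*\qquad(j\to\infty).
\]
Fix $\varepsilon$ so small that $\rho b'>(2\beta+1)\varepsilon b^*$. Then there is $c'>0$ with $\E^j[(\bar L-L)B_s]\ge c'$ for all large $j$. For $0<y<1$, the entropy inequality and a Taylor expansion give
\[
\E^j[L\log(L/\bar L)]\ge-y\,\E^j[LB_s]-\log\E^j[\bar Le^{-yB_s}]\ge c'y-Cy^2 .
\]
For a small fixed $y$, this is a positive constant.

Together with \eqref{entropy} and \eqref{gain}, this shows that $\E^j\int_t^T|\pi^*|ds\ge c\,r_j^{1/2-\beta}$ for all large $j$. By Jensen's inequality,
\[
\E\int_0^T|\pi^*|^pds\ge c_j\,r_j^{1-p}\big(c\,r_j^{1/2-\beta}\big)^p=c^p\,c_j\,r_j^{\,1-p(1+2\beta)/2}.
\]
If $p>2/(1+2\beta)$, the right side tends to infinity, because $r_j\le(c_j/j)^j$. The case $p=2$ and Proposition \ref{link} show that \eqref{problem} has no solution.

\medskip\noindent\emph{Proof of (iii).}
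By H\"older's inequality,
\[
\E\int_0^T|\pi^*|^pdt\le\Big(\E\int_0^T(\sigma\pi^*)^2dt\Big)^{p/2}\Big(\int_0^T\sigma_t^{-2p/(2-p)}dt\Big)^{1-p/2}.
\]
The first factor is finite by Proposition \ref{est}(iii). The second is finite for $p<2/(1+2\beta)$.
\end{proof}

\begin{remark}
By Remark \ref{variance}, the optimal terminal wealth in (ii) is not square integrable. We do not decide the borderline cases $h=h^*$ and $p=2/(1+2\beta)$. Nor do we know whether (H1$'$) can be removed from Theorem \ref{lower}.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{link}]
Let $\pi\in\Pi_x$, put $\vartheta=X^\pi_T+H$, and suppose $\E[U(\vartheta)]>-\infty$. Since $\sup_t|X_t^\pi|$ and $D_T$ are square integrable, $X^\pi$ is a $\Q^0$-martingale.

By (H1), $U(x)$ is an increasing concave function of $-e^{-kx}$, as in Pratt's comparison of risk aversions \cite{Pr}. So $e^{-k\vartheta}$ is integrable, and two applications of Jensen's inequality give
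\begin{align*}
\E_t[U(\vartheta)]&\le U\big(-k^{-1}\log\E_t[e^{-k\vartheta}]\big)\\
&\le U\big(\E^{\Q^0}_t[\vartheta+k^{-1}\log(D_T/D_t)]\big)\le U(X^\pi_t+C).
\end{align*}
By concavity at $X_t+Y_t$ and boundedness of $Y$, the last term is at most $U(\infty)+\alpha_t(X^\pi_t-X_t+C')$. So the local martingale $\alpha(X^\pi-X)$ is bounded below by a martingale, and hence is a supermartingale. This proves the first claim. It also gives
\[
\E[U(X_T^\pi+H)]-\E[U(X_T+H)]\le\E[\alpha_T(X^\pi_T-X_T)]\le0 .
\]
If the left side is zero, strict concavity gives $X_T^\pi=X_T$. The supermartingale $\alpha(X^\pi-X)$ then starts and ends at zero, so it vanishes. Thus $\pi=\pi^*$ a.e.\ outside $\{\sigma=\eta=0\}$, and $\pi^*\in\HH$.

It remains to show that the supremum in \eqref{problem} equals $\E[U(X_T+H)]$. By Proposition \ref{OZ}, it suffices to approximate a strategy $\pi$ such that $X^\pi+m\ge1$ for a constant $m$. Write $X^\pi+m=(x+m)\mathcal E(\varrho\cdot R)$ with $\varrho=\pi/(X^\pi_-+m)$, and put
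\[
\varrho^i=\varrho\one_{\{|\varrho|\le i\}},\qquad X^i=(x+m)\,\mathcal E(\varrho^i\cdot R)-m .
\]
Then $X^i\ge-m$ is the wealth of the strategy $\varrho^i(X^i_-+m)$. This strategy lies in $\HH$, because $\varrho^i$ and the coefficients are bounded. The formula for the stochastic exponential shows that $X^i_T\to X^\pi_T$ in probability. Since $U$ is bounded on $[-m-\|H\|_\infty,\infty)$, the expected utilities converge.
\end{proof}

\end{document}
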